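\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{proof}{{\noindent\em Proof.}}{\hfill$\Box$\vspace*{4mm}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of Quadratic Convergence of the One-Sided Jacobi Method for Quaternion Matrices with Grouped or Distinct Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
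\maketitle

\begin{abstract}
In this paper, we give a short proof of the local quadratic convergence estimate of Ma and Bai for the one-sided cyclic Jacobi method for the quaternion SVD, with the same smallness hypothesis and a better constant. We prove the estimate for a complete sweep when the columns belonging to equal singular values are adjacent, which is the setting of the original proof. For distinct singular values we also prove it from an arbitrary starting step and for any cyclic ordering. The original statement omits these restrictions and is false as printed: two examples show that, for multiple singular values, neither the adjacency of the columns nor the start at the beginning of a sweep can be dropped.
\end{abstract}

\vspace{3mm}
{\bf Keywords.} Quaternion matrix; one-sided cyclic Jacobi method; quadratic convergence; multiple singular values

\vspace{3mm}
{\bf AMS subject classifications.} 65F15, 15A18, 15B33

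\section{Introduction}\label{sec1}
Every quaternion matrix has a singular value decomposition (SVD) \cite{zhang97}, and this decomposition is widely used in the processing of color images and vector signals. It can be computed by Jacobi rotations. In \cite{ls07}, Le Bihan and Sangwine carried out the rotations in quaternion arithmetic. In \cite{mb18}, Ma and Bai applied them in real arithmetic to the real counterpart $\Gamma_A$ of an $m\times n$ quaternion matrix $A$. Let $A^{(\ell)}$ be the matrix after $\ell$ steps of their cyclic method, let $S^{(\ell)}=\Gamma_{A^{(\ell)}}^T\Gamma_{A^{(\ell)}}$ and $N=n(n-1)/2$, and suppose that unequal squared singular values of $A$ differ by at least $2\delta>0$. Their main result \cite[Theorem 3.10]{mb18} asserts that, for $d\ge1$, the off-diagonal Frobenius norms satisfy
\begin{equation}\label{eq:mb}
\off(S^{(d)})<\frac{\delta}{2}\quad\Longrightarrow\quad
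\off(S^{(d+N)})\le\sqrt{\frac{25}{72}}\cdot\frac{\off(S^{(d)})^2}{\delta}.
\end{equation}

Estimates of this type have a long history for real and complex matrices. For distinct eigenvalues they go back to Henrici \cite{he58}, Sch\"onhage \cite{sc61} and Wilkinson \cite{w62}. Wilkinson's constant is independent of $n$ for the row-cyclic ordering, but grows with $n$ for a general ordering. In \cite{vk66}, van Kempen considered multiple eigenvalues. In \cite{h91}, Hari pointed out that van Kempen's result had not been correctly proved, and derived sharp bounds by a new technique, with the diagonal entries belonging to one eigenvalue placed consecutively. In \cite{h25}, he obtained quadratic bounds for the de Rijk strategy from a global convergence estimate. The proof in \cite{mb18} follows \cite{vk66,w62}. It combines a rank argument, bounds for Schur complements and an entry-by-entry elimination displayed for $n=5$, and it treats one and several multiple singular values separately.

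That proof makes two assumptions which do not appear in \eqref{eq:mb}. It places the columns belonging to a multiple singular value next to each other, and it starts the $N$ steps with the pair $(1,2)$. We show that \eqref{eq:mb} is false, whatever the constant, if either assumption is dropped. Hence the printed statement cannot be proved word for word. We prove it, for all $d\ge0$ and with $1/2$ in place of $\sqrt{25/72}$, whenever one of the following holds:
\begin{itemize}
\item[(i)] the two assumptions above are satisfied, the multiplicities being arbitrary;
\item[(ii)] the singular values are distinct, the starting step and the cyclic ordering being arbitrary.
\end{itemize}

In case (i), we keep Wilkinson's Cauchy--Schwarz argument \cite{w62}, written as a single recurrence. The simplification is that all multiple singular values are handled by one inequality for one column of the Gram matrix, whose contribution is absorbed in the left-hand side of the final estimate. No Schur complement, block partition or global convergence result is needed. In case (ii), we use a different argument, which we have not seen elsewhere: the total variations of the off-diagonal moduli satisfy a linear entrywise matrix inequality, and it suffices to take norms.

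Section \ref{sec2} collects notation and standard facts. Section \ref{sec3} describes the algorithm and contains the proof. The two counterexamples are presented in section \ref{sec4}, and section \ref{sec5} summarizes the results.

\section{Preliminaries}\label{sec2}
This section fixes the notation and recalls the textbook facts that we use. We write $\HH$ for the quaternions, $X^*$ for the conjugate transpose of $X$, and $\bfe_p$ for the $p$-th column of the identity matrix $I$. The Euclidean, spectral and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For a square matrix $X=(x_{pq})$, put $\off(X)=(\sum_{p\ne q}|x_{pq}|^2)^{1/2}$.

The real counterpart of $A=A_0+A_1i+A_2j+A_3k$, where $A_0,\ldots,A_3$ are real matrices, is
\[
\Gamma_A=\left[\begin{array}{rrrr}
A_0&A_2&A_1&A_3\\ -A_2&A_0&A_3&-A_1\\ -A_1&-A_3&A_0&A_2\\ -A_3&A_1&-A_2&A_0
\end{array}\right].
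\]
The map $A\mapsto\Gamma_A$ is real linear, and $\Gamma_{XY}=\Gamma_X\Gamma_Y$, $\Gamma_{X^*}=\Gamma_X^T$; see \cite{jwl13}. Since $A^*A$ has a real diagonal, it follows that
\begin{equation}\label{eq:gamma}
\off(\Gamma_A^T\Gamma_A)=2\off(A^*A).
\end{equation}

A Hermitian quaternion matrix $X$ is unitarily similar to a real diagonal matrix \cite{zhang97}. Thus the real symmetric matrix $\Gamma_X$ has the eigenvalues of $X$, each taken four times, and Weyl's inequality \cite[Corollary 8.1.6]{gl96} carries over to quaternions in the following form.

\begin{lemma}\label{lem:weyl}
If $X,Y\in\HH^{n\times n}$ are Hermitian, then their $p$-th largest eigenvalues differ by at most $\|X-Y\|_2\le\|X-Y\|_F$ for every $p$. In particular, the eigenvalues of $X$ can be numbered $\lambda_1,\ldots,\lambda_n$ so that $|x_{pp}-\lambda_p|\le\off(X)$ for every $p$.
\end{lemma}

\section{Quadratic convergence of the one-sided cyclic Jacobi algorithm}\label{sec3}
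In this section, we recall the method of \cite{mb18} and prove the estimate. Let $A\in\HH^{m\times n}$ with $m\ge n\ge2$ have singular values $\sigma_1,\ldots,\sigma_n$. The eigenvalues of $B=A^*A=(b_{pq})$ are $\sigma_1^2,\ldots,\sigma_n^2$.

For $p<q$, the {\em step} $(p,q)$ replaces the columns $\ba_p,\ba_q$ of $A$ by those of
\[
[\ba_p,\ba_q]\,G,\qquad G=\begin{bmatrix}c&s\\-\bar s&c\end{bmatrix}.
\]
If the {\em pivot} $b_{pq}$ is zero, then $c=1$ and $s=0$. Otherwise
\[
\tau=\frac{b_{qq}-b_{pp}}{2|b_{pq}|},\qquad c=\frac1{\sqrt{1+t^2}},\qquad s=tc\,\frac{b_{pq}}{|b_{pq}|},
\]
where $t$ is the root of $t^2+2\tau t-1=0$ in $(-1,1]$. The usual properties of a Jacobi rotation remain valid over $\HH$.

\begin{lemma}\label{lem:step}
The matrix $G$ is unitary. If the step $(p,q)$ changes $B$ into $B'$, then
\begin{equation}\label{eq:pivot}
b'_{pq}=0,\qquad |b'_{pp}-b_{pp}|=|b'_{qq}-b_{qq}|\le|b_{pq}|,\qquad |s|\,|b_{qq}-b_{pp}|\le|b_{pq}|,
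\end{equation}
and, for $w\ne p,q$,
\begin{equation}\label{eq:mix}
b'_{wp}=c\,b_{wp}-b_{wq}\bar s,\qquad b'_{wq}=b_{wp}s+c\,b_{wq},\qquad
|b'_{wp}|^2+|b'_{wq}|^2=|b_{wp}|^2+|b_{wq}|^2.
\end{equation}
The entries outside rows and columns $p,q$ are unchanged, and $\off(B')^2=\off(B)^2-2|b_{pq}|^2$.
\end{lemma}
\begin{proof}
We may assume that $\beta=|b_{pq}|>0$. With the unitary matrix $D=\diag(1,\bar b_{pq}/\beta)$,
\[
G=D\begin{bmatrix}c&tc\\-tc&c\end{bmatrix}D^*,\qquad
\begin{bmatrix}b_{pp}&b_{pq}\\ b_{qp}&b_{qq}\end{bmatrix}
=D\begin{bmatrix}b_{pp}&\beta\\ \beta&b_{qq}\end{bmatrix}D^*.
\]
So $G$ is unitary. Since $t(b_{qq}-b_{pp})=(1-t^2)\beta$, multiplying the real matrices shows that the new $2\times2$ block is $\diag(b_{pp}-t\beta,\,b_{qq}+t\beta)$. Together with $|s|\le|t|\le1$, this gives \eqref{eq:pivot}. The remaining claims follow from $[b'_{wp},b'_{wq}]=[b_{wp},b_{wq}]\,G$.
\end{proof}

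\begin{algorithm}\label{alg}
{\rm Starting from $A^{(0)}=A$, repeat the following {\em sweep} of $N=n(n-1)/2$ steps: for $p=1,\ldots,n-1$, perform {\em stage} $p$, which consists of the steps $(p,p+1),\ldots,(p,n)$ in this order.}
\end{algorithm}

This is \cite[Algorithm 3.8]{mb18}, written in quaternion notation and without the stopping test. Let $A^{(\ell)}$ be the matrix after $\ell$ steps and let $B^{(\ell)}=(A^{(\ell)})^*A^{(\ell)}$. By Lemma \ref{lem:step}, all the $B^{(\ell)}$ have the same eigenvalues and $\off(B^{(\ell)})$ is nonincreasing. By \eqref{eq:gamma}, the hypothesis of \eqref{eq:mb} reads
\begin{equation}\label{eq:hyp}
0<2\delta\le\min_{\sigma_u\ne\sigma_v}|\sigma_u^2-\sigma_v^2|,\qquad \eps:=\off(B^{(d)})<\frac\delta4 .
\end{equation}
Under this hypothesis, let $\lambda_p$ be the eigenvalue nearest to $b^{(d)}_{pp}$. Lemma \ref{lem:weyl} shows that $|b_{pp}^{(d)}-\lambda_p|\le\eps$ and that $\lambda_1,\ldots,\lambda_n$ is a rearrangement of $\sigma_1^2,\ldots,\sigma_n^2$. We say that the singular values are {\em grouped} if equal terms of this list occupy consecutive positions.

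The next lemma is the only place where the spectrum is used.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:hyp}, and let $B=B^{(\ell)}$ with $\ell\ge d$.
\begin{itemize}
\item[{\rm(1)}] If $\lambda_p\ne\lambda_q$, then the step $(p,q)$ applied to $B$ has $|s|\le 2|b_{pq}|/(3\delta)$.
\item[{\rm(2)}] For every $p$,
\[
\sum_{w\ne p,\ \lambda_w=\lambda_p}|b_{wp}|^2\le\frac1{16}\sum_{w\ne p}|b_{wp}|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The inequalities $|b_{pp}-\lambda_p|\le\eps$ persist for all $\ell\ge d$. Indeed, a step moves $b_{pp}$ by at most $\eps$, and by Lemma \ref{lem:weyl} the new value is within $\eps$ of some eigenvalue $\mu$. Then $|\mu-\lambda_p|\le3\eps<2\delta$, so $\mu=\lambda_p$. Consequently $|b_{qq}-b_{pp}|\ge2\delta-2\eps\ge3\delta/2$ when $\lambda_p\ne\lambda_q$, and (1) follows from \eqref{eq:pivot}.

For (2), put $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$, so that $\|B-\Lambda\|_2\le2\eps\le\delta/2$. Let $\bv=(B-\lambda_pI)\bfe_p$, and let $\bx$ be the component of $\bfe_p$ orthogonal to $\ker(B-\lambda_pI)$. Then $\bv=(B-\lambda_pI)\bx$, and $\|\bv\|\ge2\delta\|\bx\|$ by the spectral theorem. If $\lambda_w=\lambda_p$, the matrices $B-\lambda_pI$ and $B-\Lambda$ have the same $w$-th row. Therefore
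\[
\sum_{w:\ \lambda_w=\lambda_p}|v_w|^2\le\|(B-\Lambda)\bx\|^2\le\frac1{16}\|\bv\|^2 .
\]
Now subtract $|v_p|^2$ from both sides, and note that $v_w=b_{wp}$ for $w\ne p$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm}
Let $A^{(\ell)}$ be generated by Algorithm \ref{alg}, let $0<2\delta\le\min_{\sigma_u\ne\sigma_v}|\sigma_u^2-\sigma_v^2|$, and suppose that $\off(\Gamma_{A^{(d)}}^T\Gamma_{A^{(d)}})<\delta/2$ for some $d\ge0$. Assume that either
\begin{itemize}
\item[{\rm(i)}] the singular values are grouped and $d$ is a multiple of $N$, or
\item[{\rm(ii)}] the singular values are distinct.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\off(\Gamma_{A^{(d+N)}}^T\Gamma_{A^{(d+N)}})\le\frac12\cdot\frac{\off(\Gamma_{A^{(d)}}^T\Gamma_{A^{(d)}})^2}{\delta}.
\end{equation}
In case {\rm(i)} the constant $1/2$ may be replaced by $2/\sqrt{63}$. In case {\rm(ii)} the steps leading from $A^{(d)}$ to $A^{(d+N)}$ may visit the $N$ pairs in any order.
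\end{theorem}
\begin{proof}
Put $\eps=\off(B^{(d)})$ and $\eta=\off(B^{(d+N)})$. By \eqref{eq:gamma}, condition \eqref{eq:hyp} holds, and \eqref{eq:main} is equivalent to $\eta\le\eps^2/\delta$. We consider only the $N$ steps from $B^{(d)}$ to $B^{(d+N)}$, among which each pair occurs exactly once. Let $P_{pq}=P_{qp}$ be the modulus of the pivot annihilated by the step $(p,q)$, and let $P_{pp}=0$. By Lemma \ref{lem:step},
\begin{equation}\label{eq:P}
\|P\|_F^2=2\sum_{p<q}P_{pq}^2=\eps^2-\eta^2\le\eps^2 .
\end{equation}

{\em Case} (i). Consider stage $p$, and let $f$ be the largest index with $\lambda_f=\lambda_p$. Put $r_f=0$, and for $q>f$ define
\[
\gamma_q=\Big(\sum_{w<q}|b_{wq}|^2\Big)^{1/2}\ \mbox{just before the step $(p,q)$},\qquad
r_q=\Big(\sum_{f<w\le q}|b_{wp}|^2\Big)^{1/2}\ \mbox{just after it}.
\]
This step annihilates $b_{qp}$ and replaces $b_{wp}$ by $c\,b_{wp}-b_{wq}\bar s$ for $f<w<q$. So the triangle inequality and Lemma \ref{lem:key}(1) give
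\[
r_q\le r_{q-1}+\frac{2}{3\delta}P_{pq}\gamma_q .
\]
The earlier steps of the stage have both indices smaller than $q$, so by \eqref{eq:mix} they preserve the sum defining $\gamma_q$. All the $\gamma_q$ can therefore be evaluated at the beginning of the stage, whence $\sum_q\gamma_q^2\le\eps^2/2$. By the Cauchy--Schwarz inequality,
\[
r_n^2\le\frac{2\eps^2}{9\delta^2}\sum_{q>p}P_{pq}^2 .
\]
Since the singular values are grouped, $\lambda_w=\lambda_p$ for $p<w\le f$, and Lemma \ref{lem:key}(2) bounds the corresponding entries $b_{wp}$. Thus, at the end of stage $p$,
\begin{equation}\label{eq:stage}
\sum_{w>p}|b_{wp}|^2\le\frac{2\eps^2}{9\delta^2}\sum_{q>p}P_{pq}^2+\frac1{16}\sum_{w\ne p}|b_{wp}|^2 .
\end{equation}
The later steps of the sweep have both indices larger than $p$, so by \eqref{eq:mix} they change neither side of \eqref{eq:stage}. Hence \eqref{eq:stage} holds for $B^{(d+N)}$ and every $p<n$. Summing over $p$ and using \eqref{eq:P}, we obtain
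\[
\frac{\eta^2}{2}\le\frac{\eps^4}{9\delta^2}+\frac{\eta^2}{16},\qquad\mbox{that is,}\qquad
\eta\le\frac{4}{\sqrt{63}}\cdot\frac{\eps^2}{\delta}.
\]
This is \eqref{eq:main} with the constant $2/\sqrt{63}<1/2$.

{\em Case} (ii). Here we name the steps by unordered pairs. For $p\ne q$, let $T_{pq}$ be the sum of the absolute changes of $|b_{pq}|$ over all steps other than $\{p,q\}$, and let $T_{pp}=0$. Then
\begin{equation}\label{eq:T}
|b_{pq}|\le P_{pq}+T_{pq}\ \mbox{ at all times before the step $\{p,q\}$},\qquad
|b_{pq}|\le T_{pq}\ \mbox{ at all times after it}.
\end{equation}
In particular, $\eta\le\|T\|_F$.

Only the steps $\{p,w\}$ and $\{w,q\}$ with $w\ne p,q$ contribute to $T_{pq}$. The step $\{p,w\}$ changes $|b_{pq}|$ by at most $|s|$ times the larger of the values of $|b_{wq}|$ just before and just after it. This follows from \eqref{eq:mix} and from the inverse relations, which have $-s$ in place of $s$. The same is true with $p$ and $q$ interchanged. If $\{p,w\}$ precedes $\{w,q\}$, then by Lemma \ref{lem:key}(1) and \eqref{eq:T} these two steps together contribute at most
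\[
\frac2{3\delta}\big(P_{pw}(P_{wq}+T_{wq})+P_{wq}T_{pw}\big).
\]
This expression is symmetric in $p$ and $q$, so it is also a bound for the opposite order. Summing over $w$ gives the entrywise inequality
\[
0\le\frac{3\delta}{2}\,T\le P^2+PT+TP .
\]
Taking Frobenius norms and using \eqref{eq:P}, we get $\frac32\delta\|T\|_F\le\eps^2+2\eps\|T\|_F$. Since $2\eps<\delta/2$, it follows that $\eta\le\|T\|_F\le\eps^2/\delta$.
\end{proof}

\begin{remark}
{\rm The bound for $r_n$ and the invariance of a finished column are due to Wilkinson \cite{w62}. It was also Wilkinson who showed, by means of a Schur complement, that the entries linking equal eigenvalues of an almost diagonal matrix are of second order \cite{w68}. Lemma \ref{lem:key}(2) is a one-column substitute for that result, proved by a residual argument in the spirit of Davis and Kahan \cite{dk70}. Its advantage is that its right-hand side no longer changes once stage $p$ is over.}
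\end{remark}

\begin{remark}
{\rm The singular values are grouped whenever \eqref{eq:hyp} holds and the columns of $A^{(d)}$ are sorted by length. By the proof of Lemma \ref{lem:key}, the list $\lambda_1,\ldots,\lambda_n$ does not change when $d$ increases. So Theorem \ref{thm} applies again at $d+N,d+2N,\ldots$, and the off-norm tends to zero quadratically. If the singular values are grouped but $d$ is not a multiple of $N$, we can apply case (i) at the next multiple of $N$. By monotonicity, \eqref{eq:main} then holds with $d+2N$ in place of $d+N$.}
\end{remark}

\section{Examples}\label{sec4}
In this section, we show that neither condition in Theorem \ref{thm}(i) can be omitted. That the position of equal eigenvalues or singular values matters in Jacobi-type methods is well known; see \cite{cv87,h91}. The purpose of the examples is to settle the question for the precise statement \eqref{eq:mb}.

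Both examples are real $6\times6$ matrices of rank $4$, so that $N=15$ and $0$ is a double singular value. They depend on a parameter $h\to0^+$, and $\ba_p$ always denotes the current $p$-th column. We use two observations.
\begin{itemize}
\item[(a)] If $|b_{qq}-b_{pp}|$ is bounded away from zero and $b_{pq}=O(h^\nu)$, where $\nu\in\{1,2\}$, then $s=O(h^\nu)$ by \eqref{eq:pivot}. The step $(p,q)$ then changes the columns by $O(h^\nu)$. If also $\off(B)=O(h)$, then by \eqref{eq:mix} it changes the off-diagonal entries other than $b_{pq},b_{qp}$ by $O(h^2)$.
\item[(b)] Suppose that $\ba_p=\bu$ and $\ba_q=\bu+h\bz+O(h^2)$, where $\bu\ne0$ and $\bz$ are fixed orthogonal vectors, and that $b_{qq}>b_{pp}$. Then $0<\tau=O(h^2)$, so $c$ and $s$ both equal $1/\sqrt2+O(h^2)$. The step $(p,q)$ produces $\ba_p=-h\bz/\sqrt2+O(h^2)$ and $\ba_q=\sqrt2\,\bu+O(h)$.
\end{itemize}

\begin{example}\label{ex:1}\upshape
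In this example the singular values are grouped, but $d=7$ is not a multiple of $N$. Let
\[
A=[\,\bfe_1,\ \ 2\bfe_2,\ \ \bfe_3,\ \ 2\bfe_2+h\bfe_3,\ \ 2\bfe_4,\ \ \bfe_1+h(\bfe_3+\bfe_4)\,].
\]
\end{example}

Among the first seven steps only $(1,6)$ and $(2,4)$ have nonzero pivots. By (b), they give
\begin{equation}\label{eq:ex1}
\ba_1=-\frac h{\sqrt2}(\bfe_3+\bfe_4)+O(h^2),\qquad \ba_2=-\frac h{\sqrt2}\bfe_3+O(h^2),
\end{equation}
and $B^{(7)}=\diag(0,0,1,8,4,2)+O(h)$. The rest of the first sweep falls under (a), and the steps $(2,5)$ and $(2,6)$ have pivots of size $O(h^2)$. So at the end of this sweep \eqref{eq:ex1} still holds, and $\ba_5=2\bfe_4+O(h)$.

The next step is $(1,2)$. It has $\tau=-1/2+O(h)$, so $|s|$ is bounded away from zero, and it produces $b_{25}=-\sqrt2\,sh+O(h^2)$. The following six steps $(1,3),\ldots,(1,6),(2,3),(2,4)$ fall under (a) and change $b_{25}$ by $O(h^2)$. Hence $\off(B^{(22)})\ge\kappa h$ for some constant $\kappa>0$ and all small $h$.

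\begin{example}\label{ex:2}\upshape
In this example $d=15=N$, but the singular values are not grouped. We take the same columns in another order:
\[
A=[\,2\bfe_2,\ \ 2\bfe_4,\ \ \bfe_1,\ \ \bfe_3,\ \ \bfe_1+h(\bfe_3+\bfe_4),\ \ 2\bfe_2+h\bfe_3\,].
\]
\end{example}

The first step with a nonzero pivot is $(1,6)$, to which (b) applies. The next one is $(2,5)$, where $t$ and $s$ both equal $-2h/3+O(h^3)$. It gives
\[
\ba_2=2\bfe_4+O(h),\qquad \ba_5=\bfe_1+h(\bfe_3-\tfrac13\bfe_4)+O(h^2),\qquad b_{55}=1+\tfrac23h^2+O(h^4)>1 .
\]
The step $(2,6)$ falls under (a), the step $(3,4)$ has a zero pivot, and (b) applies to $(3,5)$. The rest of the sweep falls under (a), and the pivot of $(3,6)$ is $O(h^2)$. Thus $B^{(15)}=\diag(0,4,0,1,2,8)+O(h)$, and at this point
\[
\ba_1=-\frac h{\sqrt2}\bfe_3+O(h^2),\qquad \ba_2=2\bfe_4+O(h),\qquad
\ba_3=-\frac h{\sqrt2}(\bfe_3-\tfrac13\bfe_4)+O(h^2).
\]

In the second sweep, the step $(1,2)$ has a pivot of size $O(h^2)$ and preserves these formulas. The step $(1,3)$ has $\tau=1/18+O(h)$, so $|s|$ is bounded away from zero, and it produces $b_{12}=-\sqrt2\,sh/3+O(h^2)$. The remaining steps of the sweep fall under (a) and change $b_{12}$ by $O(h^2)$. Hence $\off(B^{(30)})\ge\kappa h$ for some constant $\kappa>0$ and all small $h$.

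\vspace{2mm}
In both examples the nonzero eigenvalues tend to $1,2,4,8$, and $\off(B^{(d)})=O(h)$. So the hypothesis of \eqref{eq:mb} holds with $\delta=1/4$ for small $h$. The conclusion would give $\off(B^{(d+N)})=O(h^2)$, and therefore it fails for any choice of the constant. Rank deficiency is not the cause: appending the $6\times6$ identity matrix below $A$ adds $I$ to every $B^{(\ell)}$ and changes no rotation.

\section{Conclusions}\label{sec5}
We have given a short proof of the local quadratic estimate of Ma and Bai, with a better constant, for complete sweeps with grouped singular values. Multiple singular values cost only one additional term in Wilkinson's argument, namely the last term of \eqref{eq:stage}. For distinct singular values, the estimate holds from any starting step and for any cyclic ordering, with a constant independent of $n$. For multiple singular values, the two assumptions made in the original proof cannot be left out of the statement.

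\end{document}
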